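# Robustness controls the Complexity of Polynomial Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

The known Rademacher complexity and Lipschitz bounds for Polynomial Nets are stated through norms of the weights, which can exceed the true Lipschitz constant by a factor exponential in the degree. We show that the weights can be removed from the theory. For the CCP and NCP models of degree $k$ and width $m$, with arbitrary weights and arbitrary inputs in $[-1,1]^d$, the nets with $\ell_\infty$-Lipschitz constant $L$ have Rademacher complexity $\widetilde O(Lkm/\sqrt n)$. The dimension enters only logarithmically. For the NCP model the dependence on $m$ is optimal from degree four on. For the CCP model we find a threshold. A robust quadratic net memorizes about one point per neuron, but a robust cubic net can memorize $m^{1.17}$ points, so the law of robustness does not extend to arbitrary data. Finally, we prove that adversarial training generalizes with no regularization: robustness on $\mathrm{poly}(k,m,1/\eta,\log d)$ samples transfers to the population at a radius smaller by $\eta$.

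## 1 Introduction

Polynomial Nets (PNs) replace activation functions by Hadamard products. They perform well in generation and recognition (Chrysos et al., 2020), and they can be evaluated directly on encrypted data. Zhu et al. (2022) gave the first guarantees for the two basic architectures, the Coupled CP-decomposition (CCP) and the Nested Coupled CP-decomposition (NCP). They showed that a product of operator norms of the weights bounds both the Rademacher complexity and the Lipschitz constant.

That product is a proxy, and it can be a poor one. Let $T_k$ be the Chebyshev polynomial. Then $T_k(z_1)/k^2$ is a 1-Lipschitz CCP net of width one. Its leading coefficient is $2^{k-1}/k^2$, and the norm product is at least this large in every parametrization. The usual way to avoid norms is to count parameters, but that count grows linearly with the input dimension.

*Does robustness itself control complexity?* Users of these models care about the robustness of the function, and adversarial training enforces it without restricting any norm. A positive answer also turns every Lipschitz certificate, however it was obtained, into a generalization bound. We give such an answer and determine its cost in samples. Our contributions are the following.

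**Rademacher Complexity Bounds.** The true Lipschitz constant controls the complexity of both models, with linear dependence on the degree and width and logarithmic dependence on the dimension (Theorem 1). The proof shows that discarding most input coordinates has exactly the same effect on a net as a small adversarial perturbation.

**Lower Bounds.** The dependence on the width is optimal for NCP (Theorem 4). We also find the rates for degree two and for unrestricted width (Theorems 2 and 5). Table 1 collects the results.

**A limit to the law of robustness.** On random spherical data, fitting $n$ random labels with $m$ neurons forces a Lipschitz constant of about $\sqrt{n/m}$ (Bubeck et al., 2021; Bubeck and Sellke, 2021). We construct data on the sphere for which cubic nets beat this bound by a polynomial factor (Theorem 3).

**Adversarial training.** Robustness on the training set transfers to the population with no assumption on the weights or the Lipschitz constant (Theorem 6).

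| Model | Degree | $n\mathcal R_n^2$, up to logarithms |
|---|---|---|
| CCP or NCP, width $m$ | $2$ | $m$ |
| CCP, width $m$ | $k\ge3$ | between $m^{1.17}$ and $m^2$ |
| NCP, width $m$ | $k\ge4$ | $m^2$ |
| Either, unrestricted width | $k$ | $d^{k-1}$ |

*Table 1: Complexity of 1-Lipschitz PNs of fixed degree, for large $n$. The first three rows assume $m\le d/k$.*

## 2 Rademacher Complexity bounds for Lipschitz Polynomial Nets

**Notation.** We write $\circ$ for the Hadamard product and $\bar z=(z,1)$. The letters $c,C$ denote positive absolute constants, and $c_k,C_k$ may depend on $k$. Their values may change between occurrences.

**Assumption on the input distribution.** Inputs lie in the cube $B=[-1,1]^d$. Nothing else is assumed about them.

**Definition 1 (Rademacher Complexity).** With independent uniform signs $\sigma_j$,
$$\mathcal R_n(\mathcal F)=\sup_{z_1,\dots,z_n\in B}\ \mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{j=1}^n\sigma_jf(z_j).$$

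**Definition 2 (Lipschitz constant).** $\mathrm{Lip}_\infty(f)$ is the least $L$ such that $|f(z)-f(z')|\le L\|z-z'\|_\infty$ for all $z,z'\in B$.

The two models, of degree $k$ and width $m$, are
$$f(z)=\langle \mathbf c,\ \circ_{i=1}^kU_i\bar z\rangle,\tag{CCP}$$
$$x_1=A_1\bar z,\qquad x_i=(A_i\bar z)\circ(S_ix_{i-1}),\qquad f(z)=\langle \mathbf c,x_k\rangle.\tag{NCP}$$
Here $U_i,A_i\in\mathbb R^{m\times(d+1)}$, $S_i\in\mathbb R^{m\times m}$ and $\mathbf c\in\mathbb R^m$ are arbitrary.

Let $\mathcal F^{k,m}_{\rm CCP}$ and $\mathcal F^{k,m}_{\rm NCP}$ consist of the nets with $\mathrm{Lip}_\infty(f)\le1$ and $|f(0)|\le1$. Other Lipschitz constants are obtained by scaling. Both classes grow with $k$ and $m$. Taking $S_i=I$ shows that the first is contained in the second, and for $k=2$ they coincide.

**Theorem 1.** For all $d,k,m,n\ge1$,
$$\mathcal R_n(\mathcal F^{k,m}_{\rm CCP})\le\mathcal R_n(\mathcal F^{k,m}_{\rm NCP})\le C\,\frac{km\log^2(2dkn)}{\sqrt n}.$$

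**Proof sketch of Theorem 1.** A net sees its input through $M=km$ linear forms $Wz$. We sample about $M/\xi^2$ coordinates and reweight them by a diagonal matrix $\Lambda$. The vector $\Lambda z$ is far from $z$, but $W\Lambda z=W(z+e)$ for some $e$ with $\|e\|_\infty\le\xi$. A Lipschitz net is therefore approximated on the sample by a net with about $M^2/\xi^2$ parameters. Counting sign patterns and chaining over $\xi$ gives the bound. The full proof is in Appendix D.2.

Theorem 1 has two immediate uses. First, fix $L,\gamma>0$. By the standard margin bound (Mohri et al., 2018), with probability at least $1-\delta$ every net with $\mathrm{Lip}_\infty(f)\le L$ and $|f(0)|\le L$ satisfies
$$\Pr[yf(z)\le\gamma]\le\frac{\#\{j:y_jf(z_j)\le2\gamma\}}{n}+C\frac{Lkm\log^2(2dkn)}{\gamma\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$
A point with margin above $\gamma$ is robust at radius $\gamma/L$ within the cube.

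Second, give any $n$ points random labels. By Markov's inequality, some net with Lipschitz constant at most $L$ fits them with probability at most $(L+1)\mathcal R_n$. Fitting noise thus requires $L+1=\widetilde\Omega(\sqrt n/(km))$ on every data set.

### 2.1 Coupled CP-Decomposition (CCP model)

One might expect the complexity of a robust CCP net to be $\sqrt{m/n}$, which corresponds to one memorized point per neuron. This is true at degree two and false at every higher degree. The proofs are in Appendix E.

**Theorem 2.** Let $d\ge m$.

(a) For degree two,
$$c\min\{1,\sqrt{m/n}\}\le\mathcal R_n(\mathcal F^{2,m}_{\rm CCP})\le C\sqrt{m\log(2d)/n}.$$

(b) For every $k\ge3$,
$$\mathcal R_n(\mathcal F^{k,m}_{\rm CCP})\ge c\min\Big\{\log^{-2}(2m),\ \sqrt{m^{1.17}/n}\Big\}.$$

The construction also works in the Euclidean setting of the law of robustness.

**Theorem 3.** For all large $m$ there are $n\ge m^{1.17}$ unit vectors in $\mathbb R^m$ with the following property. All but an $o(1)$ fraction of their $\pm1$ labelings are interpolated exactly by a cubic CCP net of width $m$ whose Euclidean Lipschitz constant on the unit ball is $O(\log^2m)$.

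Here $\sqrt{n/m}\ge m^{0.085}$, so the gap is polynomial. A product of three linear forms is a signed sum of four cubes. Hence the theorem also holds for two-layer networks with activation $t^3$ and $4m$ neurons.

**Proof sketch of Theorems 2(b) and 3.** We store one label on each pair of binary strings at distance $t$, using the form $\sum\sigma_{ab}x_ay_bw_{a\oplus b}$. Random signs make this form bounded. On the relevant pairs, $w_{a\oplus b}$ agrees up to sign with a polynomial of degree $t$ in $(a,b)$. Each of its monomials has degree at most $t/2$ in $a$ or in $b$. Grouping the terms accordingly uses far fewer neurons than there are labels.

### 2.2 Nested Coupled CP-Decomposition (NCP model)

In the NCP model every entry of a mixing matrix can store a label robustly. This matches Theorem 1. The proof is in Appendix F.

**Theorem 4.** If $k\ge4$ and $m\le(d/k)^{\lfloor k/4\rfloor}$, then
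$$\mathcal R_n(\mathcal F^{k,m}_{\rm NCP})\ge c_k\min\{1,\ m/\sqrt n\}.$$

At unrestricted width both models give the class $\mathcal F^k$ of all polynomials of degree at most $k$ with $\mathrm{Lip}_\infty(f)\le1$ and $|f(0)|\le1$. Robustness then saves one factor of $d$ over the number of coefficients, and no more (Appendix E.4).

**Theorem 5.** Let $\rho=\min\{1,\sqrt{d^{k-1}/n}\}$. Then
$$c_k\,\rho\,\log^{-(k+1)/2}(2d)\le\mathcal R_n(\mathcal F^k)\le C_k\,\rho\sqrt{\log(2d)}.$$

## 3 Algorithms

Theorem 1 rests on a pruning procedure. Stack the matrices $A_i$, without their bias columns, into $W\in\mathbb R^{M\times d}$ with $M=km$. Then $f(z)$ depends only on $Wz$.

> **Algorithm 1: Input pruning**
>
> **Input:** a nonzero matrix $W$ of rank $r$ and a sample size $s$.
>
> 1. Choose an $r\times d$ matrix with the same row space as $W$ whose nonzero columns $w_i$ satisfy $\sum_iw_iw_i^\top/\|w_i\|_2=I$.
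> 2. Draw $i_1,\dots,i_s$ independently with probabilities $p_i=\|w_i\|_2/r$.
>
> **Output:** the diagonal matrix $\Lambda$ with $\Lambda_{ii}=\#\{t:i_t=i\}/(sp_i)$ at the sampled indices and zero elsewhere.

The pruned net $z\mapsto f(\Lambda z)$ has the same architecture as $f$ and reads at most $s$ coordinates.

**Lemma 1.** The matrix in step 1 exists. Let $\mathcal K=WB$, let $z_1,\dots,z_n\in B$ and let $0<\xi\le1$. Each of the following holds with probability at least $3/4$.

(a) If $s\ge4M\xi^{-2}\log(8dn)$, then $W\Lambda z_j\in Wz_j+\xi\mathcal K$ for all $j$.

(b) If $s\ge CM^2\xi^{-3}$, then $(1-\xi)\mathcal K\subseteq W\Lambda B\subseteq(1+\xi)\mathcal K$.

Part (a) says that pruning acts like a small perturbation. Part (b) says that it nearly preserves the power of the adversary. Together they let us drop the Lipschitz assumption.

**Adversarial training.** Let $\ell_\epsilon(f;z,y)=1$ if $yf(z+u)\le0$ for some $u$ with $\|u\|_\infty\le\epsilon$, and let it be $0$ otherwise.

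**Theorem 6.** Let $0\le\epsilon<\epsilon+\eta\le1$, and draw $n$ independent samples from any distribution on $B\times\{\pm1\}$. With probability at least $1-\delta$, every CCP or NCP net of degree $k$ and width $m$ satisfies
$$\mathbb E\,\ell_\epsilon(f;z,y)\le\frac1n\sum_{j=1}^n\ell_{\epsilon+\eta}(f;z_j,y_j)+C\,\frac{(km/\eta)^5\log^2(2dn)+\sqrt{\log(2/\delta)}}{\sqrt n}.$$

The bound is uniform, so it applies to the output of any training procedure. Lemma 1 and Theorem 6 are proved in Appendices D.1 and D.3.

Three limitations remain. First, we do not determine the exponent of $m$ for CCP nets of degree at least three, or for cubic NCP nets. It lies between $1.17$ and $2$. Second, we have not optimized the exponent in Theorem 6 or the dependence on $k$ in Theorem 1. Third, the upper bounds improve on parameter counting only when $km$ is small compared with $d$. This excludes typical convolutional layers.

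## 4 Conclusion

Robustness of the computed function is enough to make Polynomial Nets generalize, with almost no dependence on the input dimension. For NCP nets of fixed degree at least four, the sample cost is quadratic in the width, and this is optimal. For CCP nets it is linear at degree two and superlinear afterwards, because cancellations let neurons share the work of memorization. Finding the exact exponent for CCP is the main open question.

## A Appendix introduction

- Appendix B discusses earlier work and the origin of the tools.
- Appendix C states the known results that we use.
- Appendix D proves the pruning lemma and the upper bounds for both models.
- Appendices E and F contain the remaining proofs for CCP and NCP.

## B Related Work

**Rademacher Complexity:** The bounds of Zhu et al. (2022), Pan and Zhang (2022) and Dubey et al. (2022) for polynomial models depend on norms of the weights. Parameter counting (Warren, 1968; Goldberg and Jerrum, 1995) needs no norms but gives about $\sqrt{km(d+m)/n}$. Theorem 1 needs neither norms nor a power of $d$.

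For a linear function, the $\ell_\infty$-Lipschitz constant is the $\ell_1$-norm of the weights, and our argument reduces to Maurey's sampling method as used by Zhang (2002). It is also related to the compression bounds of Arora et al. (2018), which assume noise stability layer by layer.

The upper bound in Theorem 5 is a direct use of the Bohnenblust–Hille inequality. Eskenazis and Ivanisvili (2022) used that inequality to learn bounded polynomials from $O_k(\log d)$ uniform Boolean samples. Our lower bound shows how different arbitrary inputs are.

**Lipschitz constant:** Bubeck et al. (2021) conjectured the law $L\gtrsim\sqrt{n/m}$ for random spherical or Gaussian data. They also identified the scale $d^{k-1}$ for polynomial activations on such data. Bubeck and Sellke (2021) proved the law up to logarithms for polynomially bounded weights. Shmalo (2026) removed the weight restriction for two-layer piecewise-linear networks, and Peter (2026) considers log-concave inputs. Wu et al. (2023) give a distribution-free bound in terms of the total number of parameters. Theorem 3 does not contradict the conjecture, since its data are structured.

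**Robust generalization:** The bounds of Yin et al. (2019) for neural networks use norms of the weights. Learning with a gap between two radii was studied by Ashtiani et al. (2023) and Bhattacharjee et al. (2023). Their general bounds grow with the VC dimension and the ambient dimension. Theorem 6 is polylogarithmic in $d$, although the VC dimension of the class is at least $d$.

**Tools:** The normalization in Algorithm 1 is due to Lewis (1978), and Cohen and Peng (2015) give an algorithm to approximate it. Lemma 1(b) is a weak form of the embedding theorems of Schechtman (1987) and Bourgain et al. (1989). The degree-splitting step in Appendix E.3 comes from Croot et al. (2017), and Dvir and Edelman (2019) applied it to matrix rigidity. Estimates like Lemma 7 appear in Mantero and Tonge (1979) and Galicer et al. (2018).

## C Background

Besides the inequalities of Hoeffding, Bernstein and Khintchine and Dudley's entropy bound, we use the following.

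**Lemma 2 (Warren, 1968; Pollack and Roy, 1993).** A family of $N\ge1$ real polynomials of degree at most $D\ge1$ in $p$ variables takes at most $(CDN)^p$ sign patterns in $\{-,0,+\}^N$.

**Lemma 3 (Renegar, 1992).** Let $\Phi(u,\theta)$ be a Boolean combination of sign conditions on $a\ge2$ polynomials of degree at most $D\ge2$, with $u\in\mathbb R^s$ and $\theta\in\mathbb R^p$. Then $\exists u\,\Phi(u,\theta)$ is equivalent to a Boolean combination of sign conditions on at most $(aD)^{Csp}$ polynomials in $\theta$, each of degree at most $(aD)^{Cs}$.

**Lemma 4 (Grothendieck; see Pisier, 2012).** Every real matrix factors as $A=\mathrm{diag}(\alpha)\,G\,\mathrm{diag}(\beta)$, where $\|\alpha\|_2=\|\beta\|_2=1$ and $\|G\|_{2\to2}\le C\|A\|_{\infty\to1}$.

Setting to zero the rows and columns of $G$ where $\alpha$ or $\beta$ vanishes, we may assume $\operatorname{rank}G=\operatorname{rank}A$.

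**Lemma 5 (Bohnenblust and Hille, 1931).** The monomial coefficients of a real polynomial $f$ of degree at most $k$ have $\ell_{2k/(k+1)}$-norm at most $C_k\sup_B|f|$.

The usual statement is for homogeneous polynomials. It applies to each homogeneous part of $f$, whose supremum is at most $C_k\sup_B|f|$.

**Lemma 6 (Massart's lemma applied to monomials).** The polynomials of degree at most $k$ whose coefficients have $\ell_1$-norm at most $b$ satisfy $\mathcal R_n\le Cb\sqrt{k\log(2d)/n}$.

## D Results for both models

If $W=0$, the net is constant and we take $\Lambda=0$ throughout.

### D.1 Proof of Lemma 1

Both conclusions are preserved when $W$ is multiplied on the left. We may therefore replace $W$ by any $r\times d$ matrix with the same row space, where $r\le M$ is its rank.

**Existence.** Maximize $|\det Q|$ subject to $\sum_i\|Qw_i\|_2\le r$. The feasible set is compact because the columns span $\mathbb R^r$, and the constraint is tight at a maximizer. Replace $W$ by $QW$, so that the maximizer is $I$.

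Put $u_i=w_i/\|w_i\|_2$, with $u_i=0$ for zero columns. The Lagrange condition says that $\sum_i\|w_i\|_2u_iu_i^\top$ is a multiple of $I$. Its trace is $r$, so
$$\sum_i\|w_i\|_2\,u_iu_i^\top=I,\qquad\sum_ip_i=1.\tag{1}$$

**Part (a).** Fix $z\in B$. Let $\Delta=W\Lambda z-Wz$, and define $e\in\mathbb R^d$ by $e_l=\langle u_l,\Delta\rangle$. By (1), $We=\Delta$. It remains to show that $\|e\|_\infty\le\xi$.

The vector $W\Lambda z$ is the average of $s$ independent copies of $r\,z_iu_i$ with $i\sim p$, and its mean is $Wz$. Thus $e_l$ is a centered average of copies of $X=r\,z_i\langle u_l,u_i\rangle$. We have $|X|\le r$, and by (1)
$$\mathbb EX^2\le r\sum_i\|w_i\|_2\langle u_l,u_i\rangle^2\le r.$$
Bernstein's inequality gives $\Pr[|e_l|>\xi]\le2\exp(-s\xi^2/(4r))$. A union bound over the $d$ coordinates and $n$ points proves (a).

**Part (b).** The support functions of $\mathcal K$ and $W\Lambda B$ are the norm $h(\theta)=\|W^\top\theta\|_1$ and the seminorm $h'(\theta)=\|\Lambda W^\top\theta\|_1$. By (1),
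$$\|\theta\|_2^2=\sum_i\langle\theta,w_i\rangle\langle\theta,u_i\rangle\le h(\theta)\|\theta\|_2.$$
So if $h(\theta)=1$, then $h'(\theta)$ is an average of $s$ independent variables $r|\langle\theta,u_i\rangle|\in[0,r]$ with mean one. By Bernstein's inequality, $|h'(\theta)-1|>\xi/4$ has probability at most $2\exp(-s\xi^2/(64r))$.

The unit sphere of $h$ has a $\xi/4$-net of size at most $(12/\xi)^r$. With probability at least $3/4$, we have $|h'-1|\le\xi/4$ on the whole net. Let $S$ be the maximum of $h'$ on the sphere. Then $S\le1+\xi/4+S\xi/4$, so $S\le1+\xi$. The minimum is at least $1-\xi/4-S\xi/4\ge1-\xi$. These inequalities between support functions give the two inclusions. ∎

### D.2 Proof of Theorem 1: Rademacher Complexity under a Lipschitz constraint

Call an NCP net *$s$-pruned* if all the $A_i$ vanish outside a common set of at most $s$ input columns and the bias column. It suffices to consider the sets of size $\min\{s,d\}$, of which there are at most $d^s$. For $s\ge M$, each choice leaves at most
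$$km(s+1)+(k-1)m^2+m\le3Ms$$
parameters. The output has degree at most $2k$ in these parameters.

Fix $z_1,\dots,z_n\in B$ and $1/n\le\xi\le1$, and put $s=\lceil4M\xi^{-2}\log(8dn)\rceil$. Given $f\in\mathcal F^{k,m}_{\rm NCP}$, take $\Lambda$ from Lemma 1(a) and let $g(z)=f((1-\xi)\Lambda z)$. This net is $s$-pruned, and
$$g(z_j)=f\big((1-\xi)(z_j+e^{(j)})\big)\qquad\text{with }\|e^{(j)}\|_\infty\le\xi.$$
The argument on the right lies in $B$, within distance $2\xi$ of $z_j$. Hence $|g(z_j)|\le2$ and $|g(z_j)-f(z_j)|\le2\xi$.

Record the signs of $g(z_j)-t\xi$ for all $j$ and all integers $|t|\le2/\xi+1$. These are at most $7n^2$ polynomials in the parameters. Two nets $f$ with the same record differ by at most $5\xi$ at every sample point.

Let $\lambda=\log(2dkn)$. By Lemma 2, the covering number of the class on the sample satisfies
$$\log\mathcal N(5\xi)\le s\log d+3Ms\log(Ckn^2)\le CM^2\lambda^2/\xi^2.$$
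All functions in the class are bounded by $2$, so Dudley's bound gives
$$\mathcal R_n\le\frac Cn+\frac{C}{\sqrt n}\int_{1/n}^1\frac{M\lambda}{\xi}\,d\xi\le\frac{CM\lambda^2}{\sqrt n}.\qquad∎$$

### D.3 Proof of Theorem 6: generalization of adversarial training

Fix $2n$ labeled points. Put $\xi=\eta/4$, $\rho=\epsilon+\eta/2$ and $s=\lceil CM^2\eta^{-3}\log(2dn)\rceil$.

**Comparison with a pruned net.** For any net $f$, some $\Lambda$ satisfies both parts of Lemma 1 at these points. The set $\mathcal K$ is convex and symmetric. Since $\rho\le1$, we have $\rho(1-\xi)-\xi\ge\epsilon$ and $\rho(1+\xi)+\xi\le\epsilon+\eta$. Therefore
$$Wz_j+\epsilon\mathcal K\ \subseteq\ W\Lambda(z_j+\rho B)\ \subseteq\ Wz_j+(\epsilon+\eta)\mathcal K.$$
For the $s$-pruned net $g(z)=f(\Lambda z)$ this means
$$\ell_\epsilon(f;z_j,y_j)\le\ell_\rho(g;z_j,y_j)\le\ell_{\epsilon+\eta}(f;z_j,y_j).\tag{2}$$

**Counting.** Let $\mathcal V\subseteq\{0,1\}^{2n}$ be the set of loss vectors $(\ell_\rho(g;z_j,y_j))_j$ of all $s$-pruned nets. Fix the set of active coordinates. The condition $\ell_\rho=1$ is then an existential formula with at most $s$ quantified variables and $p\le3Ms$ parameters. It involves at most $2s+1$ polynomials of degree at most $3k$.

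Apply Lemma 3 to each of the $2n$ formulas, and then Lemma 2 to all the resulting polynomials. This gives
$$\log|\mathcal V|\le s\log d+Cp\big(sp\log(2sk)+\log(2n)\big)\le V:=C(M/\eta)^{10}\log^4(2dn).$$

**Symmetrization.** We use the double-sample argument of Bartlett (1998). Let $nt^2\ge2$, and suppose that for some $f$ the population loss $\ell_\epsilon$ exceeds the training loss $\ell_{\epsilon+\eta}$ by more than $t$.

Draw a second sample of size $n$. By Chebyshev's inequality, with probability at least $1/2$ the average of $\ell_\epsilon(f)$ on it is within $t/2$ of its expectation. By (2), some $v\in\mathcal V$ then has a second-half average exceeding its first-half average by more than $t/2$.

Condition on the $2n$ points and swap corresponding points of the two samples independently at random. For fixed $v$, Hoeffding's inequality bounds the probability of this event by $e^{-nt^2/8}$. The original event therefore has probability at most $2e^{V-nt^2/8}$. Take $t^2=8(V+\log(2/\delta))/n$. ∎

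## E Results for the CCP model

### E.1 Tools for the lower bounds

Let $D$ be a power of two, and let $H$ be a $D\times D$ Hadamard matrix with rows $h_a\in\{\pm1\}^D$. For $u\in\mathbb R^D$ put $\hat u=Hu/D$. Then $\|\hat u\|_2\le\|u\|_\infty$, and $\hat h_a$ is the $a$-th standard basis vector. By Cauchy–Schwarz, for $u,v$ in the cube,
$$\sum_a\hat u_a^2\le1,\qquad\sum_a|\hat u_a^2-\hat v_a^2|\le2\|u-v\|_\infty.\tag{3}$$

**Lemma 7.** Let $\mathcal E\subseteq[D]^k$ contain no two tuples that differ in exactly one coordinate. For independent uniform signs $\sigma_a$, put
$$T_\sigma(x^1,\dots,x^k)=\sum_{a\in\mathcal E}\sigma_a\,x^1_{a_1}\cdots x^k_{a_k}.$$
With probability at least $1-1/D$, we have $|T_\sigma|\le L_{k,D}:=C_k\log^{(k+1)/2}(2D)$ on all $k$-tuples of Euclidean unit vectors.

*Proof.* Call a vector flat if it has $s$ nonzero entries, each equal to $\pm s^{-1/2}$, for some $s\ge1$. Take flat vectors with support sizes $s_1,\dots,s_k$, and let $s$ be the largest size.

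The other $k-1$ coordinates determine the remaining one, so at most $(\prod_is_i)/s$ tuples of $\mathcal E$ contribute. The squared coefficients of the signs thus sum to at most $1/s$, and
$$\Pr[|T_\sigma|>t]\le2e^{-t^2s/2}.$$
There are at most $(2D+1)^{ks}$ choices of flat vectors with this $s$. Take $t^2=2(k+2)\log(2D+1)$ and sum over $s$. With probability at least $1-1/D$, we get $|T_\sigma|\le t$ on all tuples of flat vectors.

Now let a unit vector $x$ have sorted absolute entries $x_1^*\ge\dots\ge x_D^*$, and put $x^*_{D+1}=0$. It is a nonnegative combination of flat vectors with total weight
$$\sum_s(x_s^*-x_{s+1}^*)\sqrt s=\sum_sx_s^*(\sqrt s-\sqrt{s-1})\le\sqrt{1+\log D}.$$
Multilinearity completes the proof. ∎

On the event of Lemma 7, changing one argument at a time shows that
$$f_\sigma(u^1,\dots,u^k)=\frac{T_\sigma(\hat u^1,\dots,\hat u^k)}{kL_{k,D}}\tag{4}$$
has $\mathrm{Lip}_\infty(f_\sigma)\le1$. For $a\in\mathcal E$, it takes the value $\sigma_a/(kL_{k,D})$ at $(h_{a_1},\dots,h_{a_k})$.

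**Lemma 8.** Let $0\in\mathcal F$ and $z_1,\dots,z_E\in B$. Suppose that for at least half of all $\sigma\in\{\pm1\}^E$ there is $f\in\mathcal F$ with $f(0)=0$ and $f(z_e)=\gamma\sigma_e$ for all $e$. Then
$$\mathcal R_n(\mathcal F)\ge\tfrac\gamma4\min\{1,\sqrt{E/n}\}.$$

*Proof.* If $n\le E$, use $n$ of the points to get $\mathcal R_n\ge\gamma/2$.

Otherwise, repeat each point $q=\lfloor n/E\rfloor\ge n/(2E)$ times and fill the sample with the origin. Let $\tau_e$ be the sum of the Rademacher signs on the copies of $z_e$. Let $\sigma_e$ be its sign, with ties broken at random. Then $\sigma$ is uniform and independent of $(|\tau_e|)_e$. Khintchine's inequality gives $\mathbb E|\tau_e|\ge\sqrt{q/2}$, so
$$\mathcal R_n\ge\frac{\gamma E\sqrt{q/2}}{2n}\ge\frac\gamma4\sqrt{E/n}.\qquad∎$$

### E.2 Proof of Theorem 2(a): quadratic nets

Write $f(z)=z^\top Az+\langle b,z\rangle+f(0)$, where $A$ is symmetric of rank at most $2m$. The Lipschitz condition says that $\|2Az+b\|_1\le1$ on $B$. Hence $\|b\|_1\le1$ and $\|A\|_{\infty\to1}\le1/2$. By Lemma 4 and Cauchy–Schwarz,
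$$\sum_{i,j}|A_{ij}|\le\|G\|_F\le\sqrt{2m}\,\|G\|_{2\to2}\le C\sqrt m.$$
Lemma 6 gives the upper bound.

For the lower bound, take a power of two $D\in(m/2,m]$. By (3), the net $\frac12\sum_a\sigma_a\hat u_a^2$ is 1-Lipschitz. It takes the value $\sigma_a/2$ at $h_a$, so Lemma 8 applies. ∎

### E.3 Proof of Theorems 2(b) and 3: cubic nets

Let $N$ be a positive multiple of $8$, and put $t=N/4$ and $D=2^N$. Identify strings in $\{0,1\}^N$ with subsets of $[N]$. Define
$$\mathcal E=\{(a,b,a\oplus b):\ |a\oplus b|=t\}.$$
Any two entries of a triple determine the third, so Lemma 7 applies. Also $|\mathcal E|=2^N\binom Nt$.

**Lemma 9.** For every choice of signs, $T_\sigma$ is a sum of at most $2^{N+1}\sum_{i\le t/2}\binom Ni$ products of three linear forms.

*Proof.* For $|S|=t$ put $P_S(a,b)=\prod_{i\in S}(a_i-b_i)$. If $|a\oplus b|=t$, then $P_S(a,b)=\pm1$ for $S=a\oplus b$, and $P_S(a,b)=0$ for every other $S$ of size $t$.

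Define $\tau_{ab}=\sigma_{ab}P_{a\oplus b}(a,b)$ when $|a\oplus b|=t$, and $\tau_{ab}=0$ otherwise. Then
$$T_\sigma(x,y,w)=\sum_{a,b}\tau_{ab}\,x_ay_b\sum_{|S|=t}w_SP_S(a,b).$$
Write $a^I=\prod_{i\in I}a_i$ and expand
$$P_S(a,b)=\sum_{I\sqcup J=S}(-1)^{|J|}a^Ib^J.$$
In each term either $|I|\le t/2$ or $|J|<t/2$, and not both. Grouping the terms in this way gives
$$\begin{aligned}
T_\sigma={}&\sum_{|I|\le t/2}\ \sum_b\Big(\sum_a\tau_{ab}\,a^Ix_a\Big)\,y_b\,\Big(\sum_{S\supseteq I,\,|S|=t}(-1)^{t-|I|}\,b^{S\setminus I}w_S\Big)\\
&+\sum_{|J|<t/2}\ \sum_a x_a\,\Big(\sum_b\tau_{ab}\,b^Jy_b\Big)\Big(\sum_{S\supseteq J,\,|S|=t}(-1)^{|J|}\,a^{S\setminus J}w_S\Big).
\end{aligned}$$
Each pair $(I,b)$ or $(J,a)$ contributes one product of three linear forms. ∎

The binary entropies of $1/8$ and $1/4$ are $0.54356\ldots$ and $0.81127\ldots$. The standard binomial estimates show that the width in Lemma 9 is at most $2^{1+1.5436N}$, while $|\mathcal E|\ge2^{1.8112N}/(N+1)$.

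For large $m$, choose the largest $N$ with $2^{1+1.5436N}\le m$. Then $3D\le m$, and since $1.8112/1.5436>1.173$,
$$|\mathcal E|\ge c\,m^{1.173}.$$

**Theorem 2(b).** By Lemma 9, the function (4) is a cubic CCP net of width at most $m$ on $3D\le d$ inputs. Lemma 8 applies with $\gamma\ge c/\log^2m$, and the slack in the exponent absorbs this logarithm in the second term of the minimum. Higher degrees follow by adding constant factors. For bounded $m$, the nets $\pm z_1$ already give the claim. ∎

**Theorem 3.** Let $\mathbf e_a$ denote the standard basis vectors of $\mathbb R^D$. Use the unit vectors $(\mathbf e_a,\mathbf e_b,\mathbf e_{a\oplus b})/\sqrt3$ indexed by $\mathcal E$, padded with zeros to lie in $\mathbb R^m$. The net $3\sqrt3\,T_\sigma$ takes the value $\sigma_{ab}$ at each of them and has width at most $m$. For all but a $1/D$ fraction of labelings, Lemma 7 bounds its Euclidean Lipschitz constant on the unit ball by $9\sqrt3\,L_{3,D}=O(\log^2m)$. ∎

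### E.4 Proof of Theorem 5: unrestricted width

Every $f\in\mathcal F^k$ is bounded by $2$ on $B$, so $\mathcal R_n\le2$. It also has at most $(d+1)^k$ coefficients. By Lemma 5 and Hölder's inequality, their $\ell_1$-norm is at most $C_k(d+1)^{(k-1)/2}$. Lemma 6 gives the upper bound.

For the lower bound, suppose that $d\ge2k$ and choose a power of two $D\in(d/(2k),d/k]$. Let $\mathcal E$ consist of the $D^{k-1}$ tuples in $[D]^k$ whose sum is $0$ modulo $D$. Apply Lemma 7, the functions (4) and Lemma 8. If $d<2k$, the functions $\pm z_1$ suffice. ∎

## F Results for the NCP model

### F.1 Proof of Theorem 4

Let $r=\lfloor k/4\rfloor$, and let $D$ be the largest power of two with $D^r\le m$. Then $D^r>m/2^r$ and $2rD\le d$. Split $2rD$ input coordinates into blocks $u^1,\dots,u^r,v^1,\dots,v^r$ of length $D$.

For a sign matrix $\sigma$ indexed by $a,b\in[D]^r$, define
$$f_\sigma=\frac1{4r}\sum_{a,b}\sigma_{ab}\prod_{i=1}^r(\hat u^i_{a_i})^2\prod_{i=1}^r(\hat v^i_{b_i})^2.$$

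This is an NCP net of width $D^r$ and degree $4r\le k$. The first $2r$ layers use identity mixing matrices and compute $\prod_i(\hat u^i_{a_i})^2$ in unit $a$. Then $S_{2r+1}=\sigma^\top$, and the last $2r$ layers multiply unit $b$ by the factors $\hat v^i_{b_i}$, each taken twice. The remaining mixing matrices are identities, and every entry of $\mathbf c$ is $1/(4r)$.

By (3), changing one block by $\xi$ in the $\ell_\infty$-norm changes the double sum by at most $2\xi$. There are $2r$ blocks, so $\mathrm{Lip}_\infty(f_\sigma)\le1$.

At the point $(h_{a_1},\dots,h_{a_r},h_{b_1},\dots,h_{b_r})$ the net equals $\sigma_{ab}/(4r)$. Lemma 8 with $E=D^{2r}$ gives
$$\mathcal R_n(\mathcal F^{k,m}_{\rm NCP})\ge\frac1{16r}\min\Big\{1,\frac{m}{2^r\sqrt n}\Big\}.\qquad∎$$
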